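# Spatial Thinning: Quasi-Polynomial Column Sketches for Unions of Disjoint Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data in a union of $s$ independent subspaces of dimension at most $d$, any column basis represents every cluster. When the subspaces are dependent, a basis can miss entire clusters. This paper treats dependent subspaces with no assumption on the cluster populations or on the distribution of the points. If the subspaces are pairwise disjoint, then $s\,d^{\log_2(s+1)}$ columns, chosen without knowing the clusters, suffice to span every cluster. If pairwise intersections have dimension at most $m<d$, the optimal worst-case sketch size is $s^{\Theta(h)}$, where $h=1+m+\log_2(d-m)$, provided $s\ge h^2$. For noiseless rational data, a randomized polynomial-time algorithm attains size $\exp(O(\log^3(sd)+m\log s))$. For arbitrary data in $\mathbb R^{N_1}$, a weighted sample of $\exp(O(\log^4(sd/\theta)))N_1^2/\epsilon^2$ columns preserves, within $1\pm\epsilon$, the squared-distance cost of every such union whose subspaces are separated by an angle $\theta\le1$. Quasi-polynomial size is necessary even for constant angles.

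## I. Introduction

A column sketch can replace a large data matrix only if it retains the structure that later processing looks for. When the columns lie in a union of subspaces, it should contain a basis of each cluster, however few points that cluster has. Uniform sampling misses the small clusters. Sampling for low rank approximation can miss a cluster that lies in the span of the others.

Rahmani and Atia [1] identified both difficulties and proposed Spatial Random Sampling (SRS), which selects the normalized column with the largest absolute projection on a random direction. They analyzed random subspaces with uniformly distributed points, and their experiments gave balanced sketches for dependent subspaces. SRS has no comparable worst-case guarantee. A column orthogonal to a densely filled $d$-dimensional cluster is selected with probability at most $2^{-d/2}$ in the limit. For $d\ge2$, this probability tends to zero as the column approaches that cluster. We ask how many columns any sampler needs when the subspaces are dependent and the populations are arbitrary, and whether those columns can be found efficiently.

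For independent subspaces, $sd$ columns suffice, and the exemplar selection guarantee of You et al. [2] is proved in that setting. Guarantees for sparse and correlation-based subspace clustering [3], [4] allow dependence, but need conditions on the angles and on the spread of the points. Vanishing polynomials [5], [6] and covering arguments [7] apply to arbitrary arrangements, with bounds such as $\binom{s+d}{d}$ or $s^d$. These are exponential when $s$ and $d$ grow together.

The algorithm of Hardt and Moitra [8] recovers a subspace whose share of the points exceeds its share of the dimension. Methods for smaller shares use perturbed outliers or distributional assumptions [9], [10]. For noisy data, sensitivity sampling [11] gives coresets for projective clustering. The general bounds of [12], [13] are exponential in the model parameters and also depend on the number of points or on their precision.

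We show that the worst-case sketch size is governed by the dimensions of the pairwise intersections. For *disjoint* subspaces, which meet pairwise only at the origin, it is quasi-polynomial, regardless of angles and populations. This class contains almost every arrangement in ambient dimension at least $2d$. We also give a polynomial-time algorithm with a somewhat larger quasi-polynomial bound, and a version for noisy data and separated subspaces. To our knowledge, no subexponential guarantee was known for arbitrary data on disjoint subspaces.

For notation, $\mathbf D\in\mathbb R^{N_1\times N_2}$ is the data matrix, $\Pi_V$ is the orthogonal projector onto $V$, and $\dim B$ is the dimension of the span of a set $B$. We take $s\ge2$ and write $R=sd$. Implicit constants are absolute unless stated otherwise. The leverage scores of vectors $x_1,\dots,x_n$ are $\mathrm{lev}(x_j)=x_j^T(\sum_i x_ix_i^T)^\dagger x_j$. They sum to the rank, and by Cauchy–Schwarz every subspace $V$ satisfies

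$$\mathrm{dist}(x_j,V)^2\le \mathrm{lev}(x_j)\sum_i\mathrm{dist}(x_i,V)^2. \tag{1}$$

## II. Proposed Method

A rare cluster is hard to locate directly. The proposed method instead finds columns that can be deleted safely, and repeats until few columns remain.

**Definition 1.** For $0\le m<d$, an *$(s,d,m)$-union* is a set $V_1\cup\dots\cup V_s$, where the $V_i$ are linear subspaces, possibly zero, with $\dim V_i\le d$ and $\dim(V_i\cap V_j)\le m$ for $i\ne j$.

Thus $m=0$ gives disjoint subspaces, and $m=d-1$ allows every arrangement.

**Assumption 1.** The set $A$ of distinct nonzero columns of $\mathbf D$ lies in an $(s,d,m)$-union, with clusters $A\cap V_i$. The sampler knows $s$, $d$ and $m$, but not the subspaces.

**Definition 2.** A subset $Y\subseteq A$ is *descriptive* if every $(s,d,m)$-union that contains $Y$ contains $A$. A column $y\in Y$ is *redundant* in $Y$ if every $(s,d,m)$-union that contains $Y\setminus\{y\}$ contains $y$.

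Deleting a redundant column keeps a sketch descriptive. If $Y$ is descriptive, the subspaces $\mathrm{span}(Y\cap V_i)$ form an $(s,d,m)$-union containing $Y$, and hence containing $A$. Every column that belongs only to $V_i$ therefore lies in $\mathrm{span}(Y\cap V_i)$. In particular, **for disjoint subspaces, a descriptive sketch contains a basis of every cluster.**

### A. Spatial thinning

Call a finite set $B$ of nonzero vectors with $\dim B=k$ *isotropic* if there is an invertible linear map $F:\mathrm{span}\,B\to\mathbb R^k$ such that the unit vectors $\hat x=Fx/\|Fx\|$ satisfy

$$0.98\,\frac{|B|}{k}I\preceq\sum_{x\in B}\hat x\hat x^T\preceq1.02\,\frac{|B|}{k}I. \tag{2}$$

This is an approximate form of Forster's position [14]. We use the following result of Diakonikolas, Kane and Tzamos [15]; see also [8].

**Lemma 1 ([15]).** Given a nonempty finite set $B$ of nonzero rational vectors, one can compute in polynomial time an isotropic subset of size at least $|B|/\dim B$, together with its map $F$.

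Set

$$\alpha=\frac1{4sR},\qquad \gamma=\Big(\frac{\alpha}{100R}\Big)^2,\qquad T=\lfloor\log_{1.1}(1/\alpha)\rfloor+1,\qquad \beta=\gamma^T,$$

$$\Lambda=\lfloor\log_{4/3}R\rfloor+1,\qquad M=100(s+1)^{5m}(R/\beta)^\Lambda .$$

Then $\log M=O(\log^3(sd)+m\log s)$.

> **Algorithm 1: Spatial thinning**
>
> **Input:** A set $B$ with $\dim B=k\le R$. Put $B_0=B$.
>
> **For** $t=0,\dots,T-1$:
> 1. Partition $B_t$ into isotropic pieces by repeatedly applying Lemma 1 to what remains.
> 2. Draw $z$ uniformly from $B_t$, and let $P$ be its piece.
> 3. If $\dim P\le0.75k$, return $P$.
> 4. Otherwise form $B_{t+1}$ by keeping each $x\in P$ independently with probability $\langle\hat x,\hat z\rangle^2$, using the map of $P$.

Like SRS, step 4 selects columns by their projections on a random direction. Here the direction is a data point, and the coordinates are recomputed in each round. In an isotropic set, points of a lower-dimensional subspace are more correlated with one another than with the set as a whole. Thinning around one of them tends to raise their share.

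This correlation effect is familiar from [4], and reweighting by powers of linear forms is used in sum-of-squares rounding [16]. Restoring isotropy after every round lets us repeat the gain on arbitrary data.

**Lemma 2.** Suppose $|B|\ge100/\beta$ and some subspace of dimension at most $0.6k$ contains at least $\alpha|B|$ points of $B$. With probability at least $\beta$, Algorithm 1 returns a set of size at least $\beta|B|$.

> **Algorithm 2: Descriptive column sampling**
>
> **Input:** $A$ and a failure probability $\delta$. Put $Y=A$.
>
> **While** $|Y|>M$, put $B=Y$ and do the following.
> 1. Replace $B$ by the isotropic subset given by Lemma 1. Let $k=\dim B$.
> 2. If $k\le5m$, find a nonzero null vector of the matrix $(\langle x,y\rangle^s)_{x,y\in B}$. Delete from $Y$ one column in its support, and end this iteration.
> 3. Run Algorithm 1 on $B$ independently $\lceil\beta^{-1}\log(\Lambda N_2/\delta)\rceil$ times. If a run returns $P$ with $|P|\ge\beta|B|$, put $B=P$ and go to step 1.
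> 4. Otherwise delete any one column of $B$ from $Y$.
>
> **Output:** $Y$.

### B. Sample complexity analysis

The first theorem concerns the number of columns needed, without regard to computation. Let $h=1+m+\log_2(d-m)$ and $H=\lfloor h\rfloor$.

**Theorem 1.**

1. Under Assumption 1, every inclusion-minimal descriptive sketch has at most
$$s(s+1)^m(d-m)^{\log_2(s+1)}\le(s+1)^h$$
columns.
2. There is a set $A\subset\mathbb R^{2d-m}$ of at least $(s/H)^H$ columns with the following property. For each $a\in A$, some $(s,d,m)$-union containing $A$ has $\{a\}$ as a cluster, and $a$ lies in none of its other subspaces.

On the data of part 2, a sampler that hits all clusters with probability at least $1/2$, whichever union is the true one, must select half the columns on average. Hence the optimal size is $s^{\Theta(h)}$ for $s\ge h^2$. The exponents of $s$ in the two bounds agree when $d-m$ is a power of two. For $m=d-1$ and $s\ge2d$, the lower bound is at least $2^d$, so a restriction on the intersections is necessary.

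**Theorem 2.** Suppose Assumption 1 holds and $\mathbf D$ is rational. Algorithm 2 runs in time polynomial in the input length and $\log(1/\delta)$. It returns at most

$$M=\exp\big(O(\log^3(sd)+m\log s)\big)$$

columns, which are descriptive with probability at least $1-\delta$.

The bound does not involve $N_1$, $N_2$, the angles or the populations. The algorithm also recovers the large clusters exactly.

**Corollary 1.** In Theorem 2, let $m=0$, and suppose that any $\dim V_i$ distinct columns in $V_i$ are linearly independent, for every $i$. In polynomial time and with probability at least $1-\delta$, one can output a list of true subspaces that includes every $V_i$ containing more than $M$ distinct columns.

### C. Balanced sketching

We now drop Assumption 1. The matrix $\mathbf D$ is arbitrary and nonzero, and columns are counted with multiplicity. Fix $0<\theta\le1$. An $(s,d,0)$-union $U$ is *$\theta$-separated* if nonzero vectors from different subspaces make an angle of at least $\theta$. Its cost is

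$$\mathrm{cost}(U)=\sum_a\mathrm{dist}(a,U)^2 .$$

**Definition 3.** A probability distribution $p$ on the columns is *$\Gamma$-balanced* if

$$\mathrm{dist}(a,U)^2\le\Gamma\,p(a)\,\mathrm{cost}(U)$$

for every column $a$ and every $\theta$-separated union $U$.

In the terminology of [11], $\Gamma$ bounds the total sensitivity. Suppose the data lie exactly in a $\theta$-separated union. Applying the definition with one subspace removed shows that each nonempty cluster has probability at least $1/\Gamma$, whatever its population.

**Theorem 3.**

1. With probability at least $1-\delta$, one can compute a $\Gamma$-balanced distribution with $\Gamma=\exp(O(\log^4(sd/\theta)))$.
2. One can compute deterministically a $\Gamma$-balanced distribution with $\Gamma=4\ell(sd^\ell+1)$, where $\ell=O(\theta^{-2}\log(s/\theta))$.
3. If $(1+\log d)^2\le s\le e^{\sqrt d}$, there is a data set of $d^{\Omega(\log s)}$ columns, each of which is the only column outside some union separated by the angle $\pi/3$.

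Parts 1 and 2 use a number of arithmetic operations and eigendecompositions polynomial in $N_1$, $N_2$ and $\log(1/\delta)$.

For fixed $\theta$, parts 2 and 3 show that the optimal worst-case $\Gamma$ is $d^{\Theta(\log s)}$ in the stated range. Part 1 stays quasi-polynomial when the angles are polynomially small. The usual sampling argument turns either distribution into a sketch.

**Corollary 2.** Let $0<\epsilon<1$, and draw $a_1,\dots,a_n$ independently from a $\Gamma$-balanced distribution, where

$$n\ge C\,\Gamma\epsilon^{-2}\big(N_1^2\,s\log s\,\log(2\Gamma)+\log(1/\delta)\big)$$

for an absolute constant $C$. With probability at least $1-\delta$, every $\theta$-separated union satisfies

$$\Big|\frac1n\sum_{j=1}^n\frac{\mathrm{dist}(a_j,U)^2}{p(a_j)}-\mathrm{cost}(U)\Big|\le\epsilon\,\mathrm{cost}(U).$$

On the data of Theorem 3(3), a weighted sketch with this property must contain every column.

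### D. Computational complexity

Algorithm 2 enters its loop only if $N_2>M$, in which case $s$, $d$ and $1/\beta$ are all less than $N_2$. It deletes at most $N_2$ columns. Each deletion takes at most $\Lambda$ passes through step 1, because the dimension drops by a factor of at least $4/3$ between passes. A pass makes polynomially many calls to Lemma 1 and to rational linear algebra. These calls always receive subsets of the original columns, so bit lengths do not accumulate.

Likewise, the algorithms of Theorem 3 are needed only when $N_2>\Gamma$. Otherwise the uniform distribution is already $\Gamma$-balanced.

### E. Discussion and conclusion

The worst-case size of a sketch that represents every cluster is at most $sd$ for independent subspaces. It is quasi-polynomial for disjoint subspaces and exponential for unrestricted ones. Population imbalance has no effect on these bounds.

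Three limitations remain. First, the lower bound of Theorem 1 uses data that admit many clusterings, so it does not rule out smaller sketches when the clustering is unique. Second, for $m=0$ and polynomially related $s$ and $d$, the optimal size is $\exp(\Theta(\log^2d))$, whereas our efficient algorithm for arbitrary angles attains $\exp(O(\log^3d))$. Third, the constants in the thinning algorithms are large, and we make no claim about their practical performance.

## III. Proofs

### A. Proof of Theorem 1

*Upper bound.* We count by induction on dimension, as in [7], and use the bound on intersections to halve the dimension in excess of $m$.

Let $Y$ be a minimal descriptive sketch, so that none of its columns is redundant. Put $q=s+1$ and $r=\log_2q$. Define $\psi(0)=0$ and

$$\psi(k)=\begin{cases}q^{k-1},&1\le k\le m+1,\\ q^m(k-m)^r,&k\ge m+1.\end{cases}$$

We claim that $|Y\cap W|\le\psi(k)$ for every $k$-dimensional subspace $W$. For $k=1$ this holds because one of two parallel columns is redundant.

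Let $k\ge2$ and $y\in Y\cap W$. Choose an $(s,d,m)$-union $V_1'\cup\dots\cup V_s'$ that contains $Y\setminus\{y\}$ but not $y$. Put $W_i=V_i'\cap W$ for $i\le s$, and $W_q=\mathrm{span}\{y\}$. These are proper subspaces of $W$ that cover $Y\cap W$, and their pairwise intersections have dimension at most $m$. If $k\le m+1$, induction gives $|Y\cap W|\le q\cdot q^{k-2}$, as required.

Otherwise let $K=k-m\ge2$ and $K_i=\max(\dim W_i-m,1)$. Induction gives

$$|Y\cap W|\le q^m\sum_{i=1}^qK_i^r .$$

We have $K_i\le K-1$ and $\dim W_i+\dim W_j\le k+m$. Hence $K_i+K_j\le K$ for $i\ne j$. There is therefore $t\in[0,1/2]$ such that the largest $K_i$ is at most $(1-t)K$ and all the others are at most $tK$. The function $(1-t)^r+(q-1)t^r$ is convex and equals one at $t=0$ and $t=1/2$. So $\sum_iK_i^r\le K^r$, which proves the claim. Assumption 1 now gives $|Y|\le s\psi(d)$.

*Lower bound.* Put $k_0=2d-m$ and

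$$k_{j+1}=\min\{k_j-1,\lfloor(k_j+m)/2\rfloor\}.$$

Then $k_1=d$. The excess $k_j-m$ is halved, rounding down, until it equals one. After that $k_j$ decreases by one at each step. Hence $k_H=1$.

Build a tree of depth $H$ in which each internal node has $b=\lceil s/H\rceil$ children. The root is $\mathbb R^{k_0}$. The children of a node at depth $j$ are independent uniformly random $k_{j+1}$-dimensional subspaces of that node. Almost surely, two siblings intersect in dimension $\max(0,2k_{j+1}-k_j)\le m$. Let $A$ contain one unit vector from each leaf.

For a leaf vector $a$, take its line together with all siblings of the nodes on its path. These $H(b-1)+1\le s$ subspaces cover $A$. Any two lie in different children of a common node, so they form an $(s,d,m)$-union.

Conditionally on one of these siblings and its parent, the line of $a$ is uniformly distributed in the parent. Thus $a$ almost surely lies in none of the siblings. Every other leaf lies in one of them. The $b^H$ leaves are therefore distinct lines, and $\{a\}$ is a cluster. ∎

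### B. Proof of Lemma 2

Let $V$ be the given subspace, and put $\rho_t=|B_t\cap V|/|B_t|$. Call round $t$ *successful* if it returns a set of size at least $\gamma|B_t|$, or if

$$|B_{t+1}|\ge\gamma|B_t|\quad\text{and}\quad\rho_{t+1}\ge1.1\rho_t .$$

Suppose all earlier rounds were successful and did not return. Then $\rho_t\ge\alpha$ and $\gamma|B_t|\ge\beta|B|\ge100$. We show that round $t$ succeeds with probability at least $\gamma$.

Each piece contains at least a $1/R$ fraction of the points remaining when it is extracted. The pieces smaller than $\alpha|B_t|/(50R)$ therefore contain fewer than $\alpha|B_t|/50$ points in total. By averaging, some piece $P$ satisfies

$$|P|\ge\frac{\alpha|B_t|}{50R},\qquad n_V:=|P\cap V|\ge0.98\rho_t|P|\ge\frac{\alpha^2|B_t|}{100R}.$$

If $\dim P\le0.75k$, the round succeeds whenever $z\in P$, which has probability at least $\gamma$.

Otherwise, define

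$$f(z)=\sum_{x\in P\cap V}\langle\hat x,\hat z\rangle^2,\qquad g(z)=\sum_{x\in P}\langle\hat x,\hat z\rangle^2\le\frac{1.02|P|}{0.75k},$$

where the inequality follows from (2). The matrix $\sum_{x\in P\cap V}\hat x\hat x^T$ has trace $n_V$ and rank at most $0.6k$. Its squared Frobenius norm, which equals $\sum_{z\in P\cap V}f(z)$, is thus at least $n_V^2/(0.6k)$. Since $f\le n_V$, at least a $1/(50R)$ fraction of the points $z\in P\cap V$ satisfy

$$f(z)\ge\frac{0.98\,n_V}{0.6k}\ge\frac{n_V}{R}\ge100\gamma|B_t|\ge10^4 .$$

Step 2 draws such a point with probability at least $n_V/(50R|B_t|)\ge2\gamma$.

Given this $z$, the counts $|B_{t+1}\cap V|$ and $|B_{t+1}|$ are sums of independent indicators with means $f(z)$ and $g(z)\ge f(z)$. By Chebyshev's inequality, with probability at least $1/2$ the first is at least $0.98f(z)$ and the second is at most $1.02g(z)$. In that case $|B_{t+1}|\ge\gamma|B_t|$ and

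$$\rho_{t+1}\ge\frac{0.75}{0.6}\cdot\frac{0.98^3}{1.02^2}\,\rho_t\ge1.1\rho_t .$$

Thus all executed rounds succeed with probability at least $\gamma^T=\beta$. Since $1.1^T\alpha>1$, one of them must then return a set, and its size is at least $\beta|B|$. ∎

### C. Proofs of Theorem 2 and Corollary 1

The running time was bounded in Section II-D. In pass $j\le\Lambda$ of an iteration, step 1 leaves

$$|B|>M\beta^{j-1}R^{-j}\ge100(s+1)^{5m}/\beta .$$

In particular, Lemma 2 applies and $\alpha|B|\ge1$. It suffices to show that each deleted column is redundant.

*Deletion in step 2.* The tensors $x^{\otimes s}$, $x\in B$, lie in a space of dimension $\binom{s+k-1}{s}\le(s+1)^{k-1}<|B|$. Their Gram matrix is therefore singular. For the deleted column $a$, the tensor $a^{\otimes s}$ is a linear combination of the others.

Suppose a union of $s$ subspaces contains $B\setminus\{a\}$ but not $a$. For each subspace, choose a linear form that vanishes on it but not at $a$. The product of these forms is linear in $x^{\otimes s}$ and vanishes on $B\setminus\{a\}$ but not at $a$. This is a contradiction.

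*Deletion in step 4.* There are at most $\Lambda N_2$ passes in all. By Lemma 2 and a union bound, the following holds with probability at least $1-\delta$: whenever step 4 is reached, every subspace of dimension at most $0.6k$ contains fewer than $\alpha|B|$ points of $B$.

Let $V_1\cup\dots\cup V_s$ be any $(s,d,m)$-union containing all but at most one point of $B$, and put $W_i=V_i\cap\mathrm{span}\,B$. For $i\ne j$,

$$\dim W_i+\dim W_j\le k+m\le1.2k .$$

After relabeling, $W_2,\dots,W_s$ all have dimension at most $0.6k$. Hence

$$|B\setminus W_1|\le(s-1)\alpha|B|+1\le\frac{|B|}{4R}.$$

If $W_1$ were a proper subspace of $\mathrm{span}\,B$, testing (2) on a unit vector orthogonal to $FW_1$ would give $|B\setminus W_1|\ge0.98|B|/R$. Thus $\mathrm{span}\,B\subseteq V_1$, and every column of $B$ is redundant. This proves Theorem 2.

For Corollary 1, step 2 never applies. Applying the last argument to the true union shows that $B$ lies in one true subspace $V_i$. Since $|B|\ge1/\alpha\ge d$, the hypothesis gives $\mathrm{span}\,B=V_i$. Modify step 4 to output this subspace and delete all its columns. When the algorithm stops, at most $M$ columns remain, so every larger cluster has been found. ∎

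### D. Proof of Theorem 3(1)

The parameters $\alpha$ and $\beta$ are redefined in this subsection. Put

$$\kappa=R/\theta,\qquad \alpha=\kappa^{-C_0},\qquad L=\lceil R\log_2(1+1/\alpha)\rceil+1,$$

where the absolute constant $C_0$ is large enough that

$$4L(s+2)\alpha\le\theta^2/9. \tag{3}$$

Since $\sin(\theta/2)>\theta/3$, no unit vector is within $\theta/3$ of two subspaces of a $\theta$-separated union.

The map in Lemma 1 can amplify noise without bound, so we first prove a regularized form of Lemma 2.

**Lemma 3.** Let $0<\eta\le\theta\alpha/(60R)$. Let $\pi$ be a distribution on at most $N_2$ unit vectors, all within $\eta$ of a subspace $W$ of dimension $k\le R$. Suppose that two subspaces of some $\theta$-separated union satisfy $\pi\{\mathrm{dist}(x,V_i)\le\eta\}\ge\alpha$.

For some $\beta=\eta^{O(\log(1/\alpha))}$, a procedure given $\pi$ and $W$ returns, with probability at least $\beta$, a subspace $W'$ with $\dim W'\le0.9k$ and a distribution $\pi'\le\pi/\beta$ supported within $256\kappa\eta$ of $W'$. It uses $\mathrm{poly}(N_1,N_2,1/\eta)$ operations.

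*Proof.* For each of the two subspaces, restrict $I-\Pi_{V_i}$ to $W$. Let $W_i$ be the span of its right singular vectors with singular value at most $\theta/3$. The two spaces $W_i$ intersect trivially, so one of them, say $W_1$, has dimension at most $k/2$.

Let $E=\{x:\mathrm{dist}(x,V_1)\le\eta\}$. From now on, replace every vector by its projection on $W$. Each point of $E$ is then within $2\eta$ of $V_1$, and hence within $6\eta/\theta$ of $W_1$.

Put $\lambda=(60\eta/\theta)^2$, so that $\lambda\le\alpha$ and $\lambda k\le1/2$. For the current distribution, write

$$\rho=\pi(E),\qquad\Sigma=\mathbb E\,xx^T,\qquad\Omega=(\Sigma+\lambda I)^{-1},\qquad\omega(x)=x^T\Omega x\le1/\lambda,$$

with matrices acting on $W$. The procedure uses three operations.

*Exit.* Suppose $\mathbb E\,\omega=\mathrm{tr}(\Sigma\Omega)\le0.8k$. Then at most $0.9k$ eigenvalues of $\Sigma$ exceed $9\lambda$. Let $W'$ be the span of their eigenvectors. By Markov's inequality, at least half the mass is within $\sqrt{18k\lambda}$ of $W'$. Return the conditional distribution on this set. The original unit vectors are within $\eta+\sqrt{18k\lambda}\le256\kappa\eta$ of $W'$. This test is made before every other operation.

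*Damping.* Multiply the weights by $1-\lambda\omega(x)$ and normalize. No probability grows by more than a factor $(1-\lambda k)^{-1}\le e^{2\lambda k}$. If $\mathbb E[\omega\mid E]\le0.7k$, then $\rho$ grows by a factor of at least

$$\frac{1-0.7\lambda k}{1-0.8\lambda k}\ge e^{\lambda k/20}.$$

Thus, starting from $\rho\ge\alpha$, within $J=\lceil20\log(1/\alpha)/(\lambda k)\rceil$ damping steps we either exit or reach $\mathbb E[\omega\mid E]>0.7k$. Until then, $\rho$ does not decrease and probabilities grow by a factor of at most $\alpha^{-40}$.

*Thinning.* Draw $z\sim\pi$, multiply the weights by $(x^T\Omega z)^2$, and normalize. Suppose $\tau=\mathbb E[\omega\mid E]>0.7k$. The matrix

$$S=\mathbb E[\Omega^{1/2}xx^T\Omega^{1/2}\mid E]$$

has trace $\tau$. For $x\in E$, the vector $\Omega^{1/2}x$ is within $0.1$ of $\Omega^{1/2}W_1$. Compressing $S$ to this subspace gives

$$\|S\|_F^2\ge\frac{(\tau-0.01)^2}{k/2}\ge1.3\tau .$$

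Let $f(z)=\mathbb E_x[(x^T\Omega z)^2\mid E]$ and $g(z)=\mathbb E_x(x^T\Omega z)^2\le\omega(z)$. Averaged over $z\in E$, the function $f$ has mean $\|S\|_F^2$, so $f-1.1g$ has mean at least $0.2\tau\ge0.14$. Since $f\le\lambda^{-2}$, the drawn point satisfies $f(z)-1.1g(z)\ge0.07$ with probability at least $0.07\alpha\lambda^2$. In that case $\rho$ is multiplied by $f(z)/g(z)\ge1.1$. Also $g(z)\ge\rho f(z)\ge0.07\alpha$, so no probability grows by more than a factor $(0.07\alpha\lambda^2)^{-1}$.

A round consists of a uniformly random number of damping steps from $\{0,\dots,J\}$, followed by one thinning. With probability at least $1/(J+1)$, the damping stops at the time described above. Hence, with probability $\lambda^{O(1)}$, the round exits or multiplies $\rho$ by at least $1.1$, while increasing probabilities by at most $\lambda^{-O(1)}$. Since $\rho\le1$, an exit occurs within $O(\log(1/\alpha))$ such rounds. ∎

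Call a distribution *$\eta$-pure* if, in every $\theta$-separated union, at most one subspace has mass at least $\alpha$ within distance $\eta$.

**Lemma 4.** There is $K=\exp(O(\log^4\kappa))$ with the following property. Given a distribution $\pi$ on at most $N_2$ unit vectors spanning at most $R$ dimensions, one can find $\eta\in[1/K,\sqrt\alpha]$ and a distribution $\pi'\le K\pi$ that is $\eta$-pure with probability at least $1-\delta'$. This takes $\mathrm{poly}(N_1,N_2,K,\log(1/\delta'))$ operations.

*Proof.* Let $\Lambda'=\lceil\log_{10/9}R\rceil$. Start with $W$ equal to the span of the vectors and with

$$\eta=\eta_0=\frac{\theta\alpha}{60R}(256\kappa)^{-\Lambda'-1}.$$

Since $\log(1/\eta_0)=O(\log^2\kappa)$, a single $\beta=\exp(-O(\log^3\kappa))$ works in Lemma 3 for all $\eta\ge\eta_0$ in its range.

Run that procedure $\lceil\beta^{-1}\log((\Lambda'+1)/\delta')\rceil$ times. Its conclusions can be checked directly. If some output satisfies them, continue from that output with $\eta$ multiplied by $256\kappa$. Otherwise stop. There are at most $\Lambda'$ descents, because the dimension stays positive. By Lemma 3, the probability of stopping at an impure distribution is at most $\delta'$. Take $K=\max(1/\eta_0,\beta^{-\Lambda'})$. ∎

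*Reduction to rank $R$.* This step is standard [12]. Write each column as $a=a'+e_a$, where $a'$ is its projection on the leading $R$ singular directions, and put $\Delta=\sum_a\|e_a\|^2$. Every union under consideration spans at most $R$ dimensions, so $\Delta\le\mathrm{cost}(U)$. The cost $\mathrm{cost}'(U)$ of the projected data is therefore at most $4\,\mathrm{cost}(U)$.

Write each nonzero projected column as $\sqrt{w(x)}\,x$ with $\|x\|=1$. Call a function $u$ *valid* if

$$w(x)\,\mathrm{dist}(x,U)^2\le u(x)\,\mathrm{cost}'(U)$$

for all $x$ and all $\theta$-separated $U$. For a valid $u$,

$$\mathrm{dist}(a,U)^2\le\big(8u(x)+2\|e_a\|^2/\Delta\big)\mathrm{cost}(U),$$

where the first term is omitted if $a'=0$ and the second if $\Delta=0$. It suffices to find a valid $u$ whose sum is at most $\sigma_0=\max(2K^3/\alpha,\,16LKR)$.

*Improving a valid function.* We refine overestimates iteratively, as is done for leverage scores in [17]. Start with $u\equiv1$. Suppose $0<u\le1$ is valid and $\sigma=\sum_xu(x)>\sigma_0$. Apply Lemma 4 to $\pi=u/\sigma$. Each atom of $\pi'$ has mass at most $K/\sigma\le1/(2L)$.

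Sort the points by decreasing $c(x)=w(x)/u(x)$. From the start of the list, form $L$ consecutive blocks, each of $\pi'$-mass between $1/(2L)$ and $1/L$. On the span of the data, put

$$S_t=\alpha I+\sum_{y\text{ in the first }t\text{ blocks}}\pi'(y)\,yy^T .$$

Since $\det S_L/\det S_0\le(1+1/\alpha)^R<2^L$, some $t$ satisfies

$$1+\sum_{x\text{ in block }t+1}\pi'(x)\,x^TS_t^{-1}x\le\frac{\det S_{t+1}}{\det S_t}<2 .$$

Let $G$ consist of the points in block $t+1$ with $x^TS_t^{-1}x\le4L$. Then $\pi'(G)\ge1/(4L)$. Put $c_0=\max_{x\in G}c(x)$, and consider any $\theta$-separated $U$.

If $\mathrm{cost}'(U)\ge2c_0$, every $x\in G$ satisfies

$$w(x)\,\mathrm{dist}(x,U)^2\le c_0u(x)\le\tfrac12u(x)\,\mathrm{cost}'(U).$$

Suppose instead that $\mathrm{cost}'(U)<2c_0$. Points in the first $t$ blocks have $u(y)\le w(y)/c_0$. Those farther than $\eta$ from $U$ therefore have total $u$-mass at most $2/\eta^2$, and $\pi'$-mass at most $2K^3/\sigma\le\alpha$. By purity, there is a subspace $V_i$ of $U$ such that the points within $\eta$ of the other subspaces have $\pi'$-mass at most $(s-1)\alpha$. Hence

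$$\sum_{y\text{ in the first }t\text{ blocks}}\pi'(y)\,\mathrm{dist}(y,V_i)^2\le\eta^2+s\alpha\le(s+1)\alpha .$$

For every $x\in G$, Cauchy–Schwarz and (3) give

$$\mathrm{dist}(x,V_i)^2\le(x^TS_t^{-1}x)\,\big\|(I-\Pi_{V_i})S_t^{1/2}\big\|^2\le4L(s+2)\alpha\le\theta^2/9 .$$

Thus $V_i$ is the nearest subspace for all points of $G$. By (1),

$$w(x)\,\mathrm{dist}(x,U)^2\le\mathrm{lev}_G(x)\,\mathrm{cost}'(U),$$

where $\mathrm{lev}_G$ denotes the leverage scores of the vectors $\sqrt{w(x)}\,x$, $x\in G$.

The two cases show that replacing $u$ by $\min(u,\,u/2+\mathrm{lev}_G)$ on $G$ preserves validity. The sum decreases by at least

$$\tfrac12\sum_{x\in G}u(x)-R\ge\frac{\sigma}{8LK}-R\ge\frac{\sigma}{16LK}.$$

After at most $\lceil16LK\log N_2\rceil$ iterations, it is at most $\sigma_0$. Take $\delta'$ equal to $\delta$ divided by this number. Normalizing gives a $\Gamma$-balanced distribution with $\Gamma=8\sigma_0+2$. Iterations occur only if $N_2>\sigma_0\ge K$, so the number of operations is polynomial. ∎

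### E. Proofs of Theorem 3(2), Theorem 3(3) and Corollary 2

*Part 2.* We use the Veronese lifting, as in [5], with a degree that makes the lifted subspaces nearly orthogonal. Put $\nu=\cos(\theta/2)\le e^{-\theta^2/8}$. Choose $\ell=O(\theta^{-2}\log(s/\theta))$ such that $4s\ell^2\nu^{2\ell-2}\le1$.

For a $\theta$-separated union $U$, let $\mathcal L_i=\mathrm{span}\{v^{\otimes\ell}:v\in V_i\}$ and $\mathcal L=\sum_i\mathcal L_i$. Then $\dim\mathcal L\le r:=sd^\ell$. Unit vectors in different $\mathcal L_i$ have inner product at most $\cos^\ell\theta\le\nu^{2\ell}\le1/(4s)$. Therefore

$$\Big\|\sum_iv_i\Big\|^2\ge\tfrac12\sum_i\|v_i\|^2\qquad(v_i\in\mathcal L_i). \tag{4}$$

Let $x$ be a unit vector whose nearest subspace is $V_1$, at distance $\zeta$. The tensor $y=x^{\otimes\ell}-(\Pi_{V_1}x)^{\otimes\ell}$ is orthogonal to $\mathcal L_1$, and

$$\zeta^2\le\|y\|^2=1-(1-\zeta^2)^\ell\le\ell\zeta^2 .$$

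For $j\ne1$, both $\Pi_{V_j}x$ and $\Pi_{V_j}\Pi_{V_1}x$ have norm at most $\nu$. Telescoping the difference of their tensor powers gives $\|\Pi_{\mathcal L_j}y\|\le\ell\nu^{\ell-1}\zeta$. By (4),

$$\|\Pi_{\mathcal L}y\|^2\le2s\ell^2\nu^{2\ell-2}\zeta^2\le\zeta^2/2 .$$

Hence $\phi(a)=\|a\|(a/\|a\|)^{\otimes\ell}$, with $\phi(0)=0$, satisfies

$$\tfrac12\mathrm{dist}(a,U)^2\le\mathrm{dist}(\phi(a),\mathcal L)^2\le\ell\,\mathrm{dist}(a,U)^2. \tag{5}$$

Let $\Phi$ have columns $\phi(a)$, and let $\Phi_r$ be its best approximation of rank at most $r$. Let $e_a$ be the columns of $\Phi-\Phi_r$, and put $\Delta=\sum_a\|e_a\|^2$. Both $\Delta$ and $\|(I-\Pi_{\mathcal L})\Phi_r\|_F^2$ are at most $\|(I-\Pi_{\mathcal L})\Phi\|_F^2$. By (1), (5) and the triangle inequality,

$$\mathrm{dist}(a,U)^2\le4\ell\big(\mathrm{lev}_{\Phi_r}(a)+\|e_a\|^2/\Delta\big)\mathrm{cost}(U),$$

where the second term is omitted if $\Delta=0$. The scores in parentheses sum to at most $r+1$. They are computed from an eigendecomposition of the $N_2\times N_2$ matrix $\Phi^T\Phi$, without forming any tensor. ∎

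*Part 3.* Consider two independent uniformly random subspaces of dimension $j=\lfloor k/300\rfloor$ in $\mathbb R^k$. The cosine of their smallest angle is at most twice the largest inner product between $1/4$-nets of their unit spheres. Such nets have at most $9^j$ points each. By the spherical cap bound, each inner product exceeds $1/4$ with probability at most $e^{-k/32}$. The angle is thus less than $\pi/3$ with probability at most $81^je^{-k/32}\le e^{-k/64}$. If $k\ge299\sqrt d$ and $s\le e^{\sqrt d}$, a union bound gives $s$ such subspaces with pairwise angles at least $\pi/3$.

Repeat the tree construction of Section III-A with these separated children. Use root dimension $300d$, depth $H=1+\lfloor\frac12\log_{300}d\rfloor$, and $b=\lceil s/H\rceil\ge\sqrt s$ children per node. Every internal node has dimension at least $299\sqrt d$. Choose one unit vector in each leaf. The siblings along its path form a separated union containing exactly the other chosen vectors. There are $b^H=d^{\Omega(\log s)}$ leaves. ∎

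*Corollary 2.* We use the theorem of Li, Long and Srinivasan [18]. For a class of $[0,1]$-valued functions of pseudo-dimension $v$, and $0<\xi,\mu\le1$, a sample of size $O(\xi^{-2}\mu^{-1}(v\log(2/\mu)+\log(1/\delta)))$ satisfies

$$|\hat{\mathbb E}f-\mathbb Ef|\le\xi(\hat{\mathbb E}f+\mathbb Ef+\mu)$$

for all $f$ in the class, with probability at least $1-\delta$.

Unions of cost zero need no estimate. For the others, take

$$f_U(a)=\frac{\mathrm{dist}(a,U)^2}{\Gamma p(a)\,\mathrm{cost}(U)}\in[0,1],$$

which has mean $1/\Gamma$. The condition $f_U(a)>t$ is an intersection of $s$ halfspaces in the variables $(aa^T/p(a),t)$. Such intersections have VC dimension $O(N_1^2s\log s)$ [19], which bounds $v$. The result follows with $\mu=1/\Gamma$ and $\xi=\epsilon/4$. ∎
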